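\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}

\title{Sparse DNNs with Smaller Lipschitz Constants:\\ A Short Proof with the Optimal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pruning makes deep neural networks (DNNs) cheaper, and it also changes their sensitivity to adversarial perturbations.
Guo, Zhang, Zhang and Chen bounded the expected local Lipschitz constant of a randomly pruned ReLU network by a product of weight norms times a factor $1-\eta$, where $\eta$ grows with the sparsity of each layer.
This paper proves their theorem by one chain of three elementary inequalities, with no analysis of which neurons are active.
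The proof treats $l_2$ and $l_\infty$ perturbations together and gives an explicit $\eta$.
We further show that, for every architecture and every input, this is the largest $\eta$ that is valid for all weights.
\end{abstract}

\section{Introduction}

Large DNNs are expensive to run, and small changes to their inputs can alter their predictions~\cite{Szegedy2014}.
Pruning is a standard remedy for the first problem~\cite{Han2015}, so one would like to know what it does to the second.
A natural quantity to follow is the local Lipschitz constant of the gap between two class scores, which enters the usual robustness certificates~\cite{Hein2017,Weng2018}.

The main theorem of Guo et al.~\cite[Theorem~3.3]{Guo2018} concerns this constant when each weight of layer $j$ is deleted independently with probability $\alpha_j$.
It bounds the expected constant by $c_q(1-\eta)$, where $c_q$ is a product of norms of the dense weights and $\eta$ increases with every $\alpha_j$.
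Their argument starts from a lemma on activation-pattern matrices and selects a worst point near the input, a point which itself depends on the masks.
It then bounds the probability that the last hidden layer is inactive there, by a recursion over neurons whose states are in general dependent.
Finally, it checks that the recursion is monotone and estimates a conditional expectation of a product of norms.

We show that all of these steps can be dropped.
The Lipschitz constant is at most a product of independent nonnegative matrices, and the mean of such a product is the product of the means.
Apart from this, the proof needs only the triangle, H\"older and Jensen inequalities.
The statement in~\cite{Guo2018} leaves $\eta$ unspecified, so a short proof could conceivably gain its brevity from a negligible $\eta$.
Ours does not: its $\eta$ is optimal.

\section{Related Works}

Feng et al.~\cite{Feng2025} quote the theorem of~\cite{Guo2018} in a study of condition numbers, and Wang et al.~\cite{Wang2020} give a related deterministic bound by a product of layer norms.
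We know of no earlier proof of the theorem other than the original one.
Our description of that proof follows the sketch in the main text of~\cite{Guo2018}; we have not consulted its supplement.

The ingredients we use have precedents.
Path norms and their relation to products of group norms come from Neyshabur et al.~\cite{Neyshabur2015}.
Path norms are known to bound Lipschitz constants~\cite{Latorre2020,Gonon2023,Biswas2024}, and for $q=1$ our quantity $P$ below is exactly the $l_1$ path norm.
The same product underlies the synaptic flow score of Tanaka et al.~\cite{Tanaka2020}.
Cai et al.~\cite{Cai2022} compute the mean of that score under random weights and masks in terms of the layer densities, which is the closest precedent for our averaging step.
Our contribution is to see that this averaging proves the theorem of~\cite{Guo2018}, to treat the first layer so that $l_2$ is covered as well, and to identify the optimal factor.
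No result of these papers is assumed below.

\section{Sparsity and Lipschitz Constants of Classifiers}\label{sec:main}

Throughout, $(p,q)$ is $(2,2)$ or $(\infty,1)$, inputs are measured in the $l_p$ norm, and $\circ$ is the entrywise product.
We begin with one linear unit and then pass to DNNs.
This section contains the entire proof.

\subsection{Linear Models}

By H\"older's inequality, the map $\mathbf z\mapsto\mathbf w^T\mathbf z$ on $\mathbb R^n$ is $\|\mathbf w\|_q$-Lipschitz.
Let the mask $\mathbf m\in\{0,1\}^n$ have independent Bernoulli entries of mean $1-\alpha$, let $N$ count its ones, and put
\[
\theta_q(\alpha):=\E\big[(N/n)^{1/q}\big].
\]

\begin{lemma}\label{lem:lin}(Pruning a linear unit).
For every $\mathbf w\in\mathbb R^n$, we have $\E\|\mathbf w\circ\mathbf m\|_q\le\theta_q(\alpha)\|\mathbf w\|_q$.
\end{lemma}
\begin{proof}
By symmetry, $\E(\mathbf m[u]\mid N)=N/n$.
Jensen's inequality therefore gives
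$\E(\|\mathbf w\circ\mathbf m\|_q\mid N)\le\big(\sum_u|\mathbf w[u]|^q\,N/n\big)^{1/q}$.
Now average over $N$.
\end{proof}

Note that $1-\alpha=\theta_1(\alpha)\le\theta_2(\alpha)\le\sqrt{1-\alpha}$.
Also, $\theta_q$ is strictly decreasing.
Indeed, if $\mathbf m[u]=1_{U_u>\alpha}$ with independent uniform $U_u\in[0,1]$, then raising $\alpha$ never raises $N$ and lowers it with positive probability.

\subsection{Deep Neural Networks}

We use the model of~\cite{Guo2018}.
Let $d\ge2$ and $W_j\in\mathbb R^{n_{j-1}\times n_j}$ for $1\le j\le d$, with $n_0=n$ inputs and $n_d=c\ge2$ classes.
With $\sigma$ the ReLU and $\mathbf w_k=W_d[:,k]$, the score of class $k$ is
\[
g_k(\mathbf z)=\mathbf w_k^T\sigma\big(W_{d-1}^T\sigma(\cdots\sigma(W_1^T\mathbf z))\big).
\]
Fix an input $\mathbf x$, a radius $R>0$ and labels $\hat y,k$.
Let $L^k_{q,\mathbf x}$ be the best Lipschitz constant of $h:=g_{\hat y}-g_k$ on the closed $l_p$ ball $B_p(\mathbf x,R)$.
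As in~\cite{Guo2018}, where $\|\mathbf w_{\hat y}-\mathbf w_k\|_q$ is part of a constant, the predicted label $\hat y$ is held fixed in the expectation.
Section~\ref{sec:label} covers a label that is recomputed after pruning.

For a matrix $A$, let $|A|$ be its entrywise absolute value and $\lambda(A)$ the row vector of the $l_q$ norms of its columns.
The usual group norm is $\|A\|_{q,p}:=\|\lambda(A)\|_p$.
Thus $\|A\|_{2,2}=\|A\|_F$, and $\|A\|_{1,\infty}$ is the largest $l_1$ norm of the weights entering a neuron.

\begin{theorem}\label{thm:main}(The theorem of Guo et al., with an explicit factor).
For $1\le j\le d-1$, let $W_j=W_j'\circ M_j$, where $W'_j$ is fixed and all the $M_j[u,v]$ are independent Bernoulli variables of mean $1-\alpha_j$.
Then, for all $\mathbf x$, all $k$ and $q\in\{1,2\}$,
\[
\E\,L^k_{q,\mathbf x}\le c_q\,(1-\eta_q),
\]
where
\[
c_q=\|\mathbf w_{\hat y}-\mathbf w_k\|_q\prod_{j=1}^{d-1}\|W_j'\|_{q,p}
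\qquad\text{and}\qquad
1-\eta_q=\theta_q(\alpha_1)\prod_{j=2}^{d-1}(1-\alpha_j).
\]
In particular, both bounds hold with the single function $\eta:=\eta_2\le\eta_1$.
It is increasing in each $\alpha_j$, strictly so when the other rates are below $1$.
\end{theorem}

\begin{proof}
Put $\mathbf w=\mathbf w_{\hat y}-\mathbf w_k$ and $P(W):=\lambda(W_1)\,|W_2|\cdots|W_{d-1}|\,|\mathbf w|$.
We claim that
\begin{equation}\label{eq:chain}
\E\,L^k_{q,\mathbf x}
\;\overset{\text{(a)}}{\le}\;\E\,P(W)
\;\overset{\text{(b)}}{\le}\;(1-\eta_q)\,P(W')
\;\overset{\text{(c)}}{\le}\;(1-\eta_q)\,c_q .
\end{equation}

(a) Since $\sigma$ is $1$-Lipschitz, $\lambda(W_1)$ lists Lipschitz constants for the neurons of layer $1$.
If a row vector $\mathbf b$ does so for layer $j-1$, then $\mathbf b|W_j|$ does so for layer $j$, by the triangle inequality.
Continuing to the output shows that $h$ is $P(W)$-Lipschitz.

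(b) The factors of $P(W)$ are independent and nonnegative.
Their means satisfy $\E|W_j|=(1-\alpha_j)|W_j'|$ and, by Lemma~\ref{lem:lin}, $\E\lambda(W_1)\le\theta_q(\alpha_1)\lambda(W_1')$ entrywise.

(c) H\"older's inequality in each column gives $\|\,\mathbf b|A|\,\|_p\le\|\mathbf b\|_p\|A\|_{q,p}$.
Start from $\mathbf b=\lambda(W'_1)$ and apply this with $A=W_2',\ldots,W'_{d-1},\mathbf w$ in turn.

The claims about $\eta$ hold because $\theta_1\le\theta_2$ and $\theta_2$ decreases strictly to $\theta_2(1)=0$.
\end{proof}

The hypothesis of~\cite{Guo2018} that $W_j'$ has no zero entry was not needed.
The same proof bounds the global Lipschitz constant, and it allows biases and any $1$-Lipschitz activation.
For a closed form, $\theta_q(\alpha_1)$ may be replaced by its upper bound $(1-\alpha_1)^{1/q}$.

\section{Further Results}

This section checks that the shorter argument loses no strength.
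Nothing in it is used in the proof of Theorem~\ref{thm:main}.

\subsection{The Factor Cannot Be Improved}

\begin{proposition}\label{prop:sharp}(Optimality for each architecture and input).
Fix the widths, the rates $\alpha_j$, the input $\mathbf x$, the radius $R$ and labels $\hat y\ne k$.
The supremum of $\E L^k_{q,\mathbf x}/c_q$, over all $W_1',\ldots,W_{d-1}'$ without zero entries and all $W_d$ with $\mathbf w_{\hat y}\neq\mathbf w_k$, equals $1-\eta_q$.
\end{proposition}
\begin{proof}
Only the lower bound remains, and at first we allow zero entries.
Choose $\mathbf s\in\{\pm1\}^n$ with $\mathbf s[u]\mathbf x[u]\ge0$ for all $u$.
Set $W_1'[:,1]=\mathbf s$, set $W_j'[1,1]=1$ for $2\le j\le d-1$, set $\mathbf w_{\hat y}[1]=1$, and let all other weights vanish.
Then $c_q=n^{1/q}$, the class $\hat y$ has a maximal score under every mask, and
\[
h(\mathbf z)=I\,\sigma(\mathbf r^T\mathbf z),\qquad
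\mathbf r=\mathbf s\circ M_1[:,1],\qquad I=\prod_{j=2}^{d-1}M_j[1,1].
\]
Let $N$ count the nonzero entries of $\mathbf r$.
If $N\ge1$, take $t>0$ with $\mathbf x+t\mathbf r\in B_p(\mathbf x,R)$.
Since $\mathbf r^T\mathbf x\ge0$,
\[
L^k_{q,\mathbf x}\ge\frac{h(\mathbf x+t\mathbf r)-h(\mathbf x)}{\|t\mathbf r\|_p}=\frac{ItN}{tN^{1/p}}=IN^{1/q}.
\]
By independence, $\E(IN^{1/q})=c_q(1-\eta_q)$.
Finally, replace the zero entries of the $W_j'$ by $\varepsilon$, keeping the test points fixed.
Both $c_q$ and the finitely many difference quotients above are continuous in $\varepsilon$, so letting $\varepsilon\to0$ gives the claim.
\end{proof}

Consequently, any function $\eta(\alpha_1,\ldots,\alpha_{d-1};\mathbf x)$ for which the theorem of~\cite{Guo2018} holds for all admissible weights is at most $\eta_2$, however it is constructed.

\subsection{The Recursive Bound Is Recovered}

The sketch in~\cite{Guo2018} bounds the probability that a neuron is inactive through the recursion
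\begin{equation}\label{eq:rec}
\xi_{j,v}=\prod_u\big(1-(1-\alpha_j)(1-\xi_{j-1,u})\big).
\end{equation}
It does not display the starting values or the final formula for $\eta$.
We allow any $\xi_{1,u}\ge0$ not exceeding the probability that neuron $u$ of layer $1$ vanishes throughout $B_p(\mathbf x,R)$, and we take $\prod_v\xi_{d-1,v}$ as the resulting $\eta$.
A product of numbers in $[0,1]$ is at most its smallest factor.
So, with $\tau:=\max_u(1-\xi_{1,u})$, induction on~\eqref{eq:rec} gives
\begin{equation}\label{eq:cmp}
1-\prod_v\xi_{d-1,v}\;\ge\;1-\min_v\xi_{d-1,v}\;\ge\;\tau\prod_{j=2}^{d-1}(1-\alpha_j).
\end{equation}
The start $\xi_{1,u}=\alpha_1^n$ is always valid.
For it, $\tau=\Pr(N>0)\ge\theta_q(\alpha_1)$, so Theorem~\ref{thm:main} implies the recursive bound.

Starting values that depend on $\mathbf x$ and on the weights are covered too.
In $P(W)$, replace $\lambda(W_1)[u]$ by $0$ whenever neuron $u$ vanishes on the ball.
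The new entry is still a Lipschitz constant there, depends only on $M_1$, and has mean at most $\tau\lambda(W_1')[u]$.
Hence~\eqref{eq:chain} holds with $\tau$ in place of $\theta_q(\alpha_1)$, and~\eqref{eq:cmp} applies again.

The gain can be large.
For widths $784$, $300$, $100$ and $\alpha_1=\alpha_2=0.9$, the recursion started at $\alpha_1^n$ gives $\xi_{2,v}=(0.9+0.1\cdot0.9^{784})^{300}<10^{-13}$, so its factor $1-\eta$ exceeds $1-10^{-13}$.
Theorem~\ref{thm:main} gives $1-\eta_2<0.032$ and $1-\eta_1=0.01$.

\subsection{The Label May Depend on the Masks}\label{sec:label}

If $\hat y$ is recomputed after pruning, then $c_q$ is random and belongs inside the expectation.
The theorem survives in this form as well.
Here, and only here, we use Harris's inequality~\cite{Harris1960}: if $f_1,\ldots,f_m$ are nonnegative, coordinatewise nonincreasing functions of finitely many independent Bernoulli variables, then $\E\prod_if_i\ge\prod_i\E f_i$.

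\begin{proposition}(Mask-dependent labels).
In the setting of Theorem~\ref{thm:main}, let the $W'_j$ have no zero entries and let $\hat y$ be any function of the masks.
With $\kappa=\min\{n_{d-1},c-1\}$ and $0/0:=0$, we have
$\E(L^k_{q,\mathbf x}/c_q)\le1-\eta_q^{\kappa}$.
\end{proposition}
\begin{proof}
Put $\mathbf b(W)=\lambda(W_1)|W_2|\cdots|W_{d-1}|$ and $S_v=\mathbf b(W)[v]/\mathbf b(W')[v]$.
Each $S_v$ lies in $[0,1]$ and is nondecreasing in the masks, and $\E S_v\le1-\eta_q$ as in step (b).
Steps (a) and (c) hold for each realization, so
\[
L^k_{q,\mathbf x}/c_q\le\max_vS_v\le1-\prod_v(1-S_v).
\]
Harris's inequality gives the bound with exponent $n_{d-1}$.
For the exponent $c-1$, repeat the argument with the $S_v$ replaced by the ratios $P(W)/P(W')$, one for each fixed label other than $k$.
\end{proof}

The function $\eta_2^{\kappa}$ serves for both norms and has the same monotonicity as $\eta_2$.
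For the recursion started at $\alpha_1^n$, all the $\xi_{d-1,v}$ are equal, and they are at most $\eta_2$ by~\eqref{eq:cmp}.
Thus $\eta_2^\kappa\ge\prod_v\xi_{d-1,v}$, and that recursive bound follows under this reading too.

\section{Conclusions}

The theorem of Guo et al.\ on sparse nonlinear DNNs follows from averaging one product of independent nonnegative matrices.
The argument needs no activation patterns and no recursion on probabilities, and it gives the best factor that is uniform in the weights.
Like the original theorem, it concerns the Lipschitz constant alone.
A robustness certificate also involves the score margin, which pruning may reduce.

\end{document}
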